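# Near-Optimal Timely Update Dissemination for Every Arrival Profile in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronous Federated Learning (FL), the server can pass the updates of early devices to devices that are still training in the same round. Experiments indicate that such timely dissemination helps, but the size of the achievable gain is unknown. We determine it, up to a subpolynomial factor, for smooth, strongly convex losses with arbitrary statistical heterogeneity. Each device reaches the server at a random time with its own distribution, and its data may depend on that distribution in any way. From these distributions we define one number $S$, the length of a shortest path through the time slots of a round. The optimal number of rounds is then $1+\sqrt\kappa/S$, where $\kappa$ is the condition number, against $\sqrt\kappa$ without dissemination. The upper bound uses at most two gradients and one uploaded vector per device per round. The lower bound holds for all randomized protocols, including those with local training and unlimited messages. Both hold whether arrival times are redrawn, drift, or stay fixed.

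## 1 Introduction

FL trains a model on data held by many devices. The devices differ in their data (statistical heterogeneity) and in when they finish a round (system heterogeneity). In a conventional synchronous round, all devices start from the same model, and early uploads stay unused until the round ends. With $L$-smooth, $\mu$-strongly convex losses and $\kappa=L/\mu$, this requires about $\sqrt\kappa$ rounds in the worst case [2].

Jia et al. [1] propose to spend spare downlink bandwidth on sending the partially updated model to devices that are still training. Their synchronous method, FedSSMU, performs well in experiments. However, their convergence bound has no term that improves because of the extra download. This leaves open how many rounds timely dissemination can save, and which property of the devices decides the saving.

We answer both questions. Let there be $n$ devices, divide a round into $K$ slots, and let $\nu_i$ be the distribution of the slot of Device $i$. For a set $W$ of slots, let $a(W)$ be the largest $a$ such that at least $a$ devices have $\nu_i(W)\le 1/a$. The best possible speed-up is essentially

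$$S=\min_{0=t_0<t_1<\dots<t_h=K}\ \sum_{j=1}^h\sqrt{\frac{n}{a\big((t_{j-1},t_j)\big)}},\tag{1}$$

where $(t,t')$ is the set of slots strictly between $t$ and $t'$. Our contributions are as follows.

- We propose Multi-Scale Dissemination (FedMSD). For every profile $\nu=(\nu_1,\dots,\nu_n)$, it needs $(1+\sqrt\kappa/S)\log(1/\varepsilon)$ rounds, up to a subpolynomial factor (Theorem 1).
- We prove that, for every profile, every protocol needs $\Omega(\sqrt\kappa/(S\log\kappa))$ rounds (Theorem 2).
- We evaluate $S$ for several kinds of device populations (Proposition 1). Predictable arrivals give $S<4$. If each device instead arrives at a uniformly random time with probability $p$, the gain becomes $\Theta(\min\{K,1+\sqrt{pn}\})$.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents the method and Section 5 the lower bound. Section 6 evaluates $S$, and Section 7 concludes. All proofs are in the Appendix.

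## 2 Related Work

Minimax rates are known for several communication patterns. Arjevani and Shamir [2] treat conventional rounds with heterogeneous losses. Woodworth et al. [3, 4] study fixed dependency graphs in which all workers sample from the same distribution. Tyurin [5] treats arbitrary computation speeds under bounded-variance noise. Eichner et al. [6] show that a block-cyclic dependence between time and data can harm SGD.

If the server can sample devices freely, the optimal number of component gradients is $\tilde\Theta(n+\sqrt{n\kappa})$ [7, 8]. Much less is known when the order is imposed. For cyclic and shuffled orders, the variance-reduced methods of [9, 10, 11] have general guarantees of order at least $\kappa$ passes, and a recent account [12] still records a gap to free sampling. Shamir [13] analyzes SVRG with a single shuffle for least squares, when $\kappa$ is below $n$ up to logarithmic factors. In our model, these orders correspond roughly to two extreme profiles, point masses and the uniform distribution.

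Our method adapts several known ideas. These are accelerated proximal point iterations [14, 15], SVRG and its nested form [16, 17], inverse-probability weighting, and cross-fitting [18]. Rounding to a randomly shifted grid in order to reuse randomness goes back to Saks and Zhou [19]. Jin et al. [20] reuse samples across accurately solved subproblems of variance-reduced methods. Our lower bound starts from Nesterov's chain [21], the alternating split of [2], and the random frames with dead zones of [8].

Two limitations of this literature motivate our work.

1. **Unequal arrival distributions.** A large group of devices may be absent from part of every round. No unbiased gradient estimate is available during that part.
2. **Optimality for a given population.** The bounds above do not determine what a given population can achieve when the missing group, and its size, change during the round.

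## 3 System Model and Motivation

| Notation | Definition |
|---|---|
| $n$; $d$; $K$ | The number of devices; the dimension; the number of slots per round |
| $f_i$; $f$; $x^*$ | The loss of Device $i$; the global loss; its minimizer |
| $L$; $\mu$; $\kappa$ | Smoothness; strong convexity; $L/\mu$ |
| $t_{i,r}$; $\nu_i$ | The slot of Device $i$ in round $r$; its distribution |
| $a(W)$; $S$ | The absence index of $W$; the dissemination gain |

### 3.1 System Model

A server and $n\ge2$ devices minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$

The server knows $L$, $\mu$, $\nu$ and a bound $D\ge\|x^*\|$. It must output $\hat x$ with $\|\hat x-x^*\|\le\varepsilon D$.

In round $r$, Device $i$ is served once, in a slot $t_{i,r}\in\{1,\dots,K\}$ that the protocol does not control. The device downloads a message computed from the uploads of all earlier slots. It then queries the value and gradient of $f_i$ at up to $P$ adaptively chosen points, and uploads a message. Devices served in the same slot do not see each other's uploads. Conventional synchronous FL is the case $K=1$.

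The losses are fixed before the slots are drawn, but they may depend on $\nu$ arbitrarily. For example, hardware class or region may determine both $\nu_i$ and the data.

Earlier downloads add no power in this model, because a device can receive them all and replay its computation in its own slot. Our lower bound therefore covers the communication pattern of FedSSMU under every choice of request time.

### 3.2 Motivation

The *absence index* of a set $W$ of slots is

$$a(W)=\max\big\{a\in\{1,\dots,n\}:\ \#\{i:\nu_i(W)\le 1/a\}\ge a\big\}.$$

It is nonincreasing in $W$, and $a(\emptyset)=n$. The *dissemination gain* $S$ is defined by (1). It is a shortest-path length on the vertices $0,\dots,K$. Taking one interval, or $K$ intervals, shows that

$$1\le S\le\min\{K,\sqrt n\}.$$

The intuition is as follows. During $W$, some $a=a(W)$ devices are hardly heard from. Together they can carry curvature $La/n$, which limits the step size over $W$ to about $n/(La)$. For an accelerated method, such a step is worth $\sqrt{n/a}$ ordinary steps. Formula (1) adds up these contributions along the least favorable division of the round.

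## 4 Federated Learning with Multi-Scale Dissemination

### 4.1 Overall Method

FedMSD has three layers.

- Step ①: A *pass* lasts one round and approximately solves a regularized subproblem. It is recursive. Long steps use windows that nearly every device can reach, and short steps use windows that many devices miss.
- Step ②: Several passes are combined into an accurate proximal point. The combination corrects for the dependence between a model and the devices that produced it.
- Step ③: An accelerated outer loop rounds each proximal point to a random grid. With high probability, this removes its dependence on the arrival times.

Given $\varepsilon,\delta\in(0,1/2]$, the parameters are

$$\zeta=\ln\frac{300\,d\kappa^2\ln(2/\varepsilon)}{\delta},\qquad q=\big\lceil e^{\sqrt{\zeta\ln\zeta}}\big\rceil,\qquad J=\Big\lceil\frac{\zeta}{\ln q}\Big\rceil,\qquad \theta=\frac{10^{-4}}{q^2},\qquad \eta=\frac{\theta^2}{5},$$

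$$T=\lceil4q\ln(4/\theta)\rceil,\qquad \Omega=JT(T/q)^J,\qquad s=\min\{S,\sqrt\kappa\},$$

$$a_\ell=(1+q^2)^\ell\big(\lfloor n\Omega^2/s^2\rfloor+1\big),\qquad \lambda_\ell=\frac{2^JLa_\ell}{\eta n}.\tag{2}$$

Let $Q\ge0$ be the least integer with $\lambda_Q\ge3L/\sqrt\theta$.

All accelerated loops use the same two formulas, with a parameter $\tau\in(0,1]$:

$$c_k=\frac{x_k+\tau z_k}{1+\tau},\qquad z_{k+1}=\frac{z_k+\tau x_{k+1}+(x_{k+1}-c_k)/\tau}{1+\tau}.\tag{3}$$

### 4.2 Time Slot Selection on Devices

A pass makes $T^{\ell+1}$ *requests* of level $\ell$ for each $0\le\ell<Q$, in the fixed order given by Algorithm 1. We assign windows to the requests greedily. If the previous window ended at slot $t$ (initially $t=0$), a request of level $\ell$ receives the shortest interval $W=(t,t']$ with $a(W)<a_\ell$. Lemma 1 shows that all windows fit into one round.

Device $i$ is *covered* by this window if $\nu_i(W)>1/a_\ell$. Since $a(W)<a_\ell$, fewer than $a_\ell$ devices are uncovered.

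One proximal computation has fewer than $2^J$ passes. At its start, each device draws a uniform number in $\{1,\dots,2^J\}$ and is eligible only in the pass with that number. Suppose that in this pass it arrives in a window $W$ of level $\ell$ that covers it. It then accepts with probability $1/(a_\ell\nu_i(W))$.

We call a pair (pass, window) a *ticket*. Let $X_i$ be the ticket that Device $i$ accepts, and set $X_i=\bot$ if there is none. For a ticket $\sigma$ of level $\ell$,

$$\Pr(X_i=\sigma)=p_\ell:=2^{-J}/a_\ell\ \text{ if $i$ is covered},\qquad \Pr(X_i=\sigma)=0\ \text{ otherwise}.$$

For a set $\mathcal U$ of tickets, define the weights

$$w_i^{\mathcal U}=\frac{\mathbf 1[X_i\notin\mathcal U]}{\Pr(X_i\notin\mathcal U)} .$$

### 4.3 Model Update on the Server

**Algorithm 1: $\mathrm{Solve}_\ell(y,v)$.** A pass is one call of $\mathrm{Solve}_0$.

1. If $\ell=Q$, return $y-v/\lambda_Q$.
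2. Set $x_0=z_0=y$, $\tau=1/q$ and $H=q^2\lambda_\ell$.
3. For $k=0,\dots,T-1$:
   - Request the next window, with ticket $\sigma$. Send $(x_k,y)$ to the devices that accept, and form
   $$g_k=v+\lambda_\ell(x_k-y)+\frac1{np_\ell}\sum_{i:X_i=\sigma}\big(\nabla f_i(x_k)-\nabla f_i(y)\big).$$
   - Set $x_{k+1}=\mathrm{Solve}_{\ell+1}\big(x_k,\ g_k+H(x_k-c_k)\big)$, with $c_k$ and $z_{k+1}$ given by (3).
4. Return $x_T$.

**Algorithm 2: $\mathrm{Prox}_j(c)$.**

1. If $j=0$, return $c$.
2. Run $\mathrm{Prox}_{j-1}(c)$ twice, on different passes. Let $x',x''$ be the outputs, and let $\mathcal A,\mathcal B$ be the respective sets of tickets.
3. Put $\alpha_i=\mathbf 1[X_i\in\mathcal A]-\Pr(X_i\in\mathcal A)\,w_i^{\mathcal A\cup\mathcal B}$. In one conventional round, compute
$$v=\lambda_0(x'-c)+\frac1n\sum_i\big[(1-\alpha_i)\nabla f_i(x')+\alpha_i\nabla f_i(x'')\big].$$
4. Return $\mathrm{Solve}_0(x',v)$, computed in a new pass.

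**Algorithm 3: FedMSD.**

1. If $\lambda_0>L$, run Nesterov's accelerated gradient method with conventional rounds and stop.
2. Set $x_0=z_0=0$, $\tau=\sqrt{\mu/\lambda_0}$, $N=\lceil(8/\tau)\ln(2\kappa/\varepsilon)\rceil$ and $r_k=(1-\tau/8)^k\sqrt L\,D$.
3. For $k=0,\dots,N-1$, let $x_{k+1}$ be the point nearest to $\mathrm{Prox}_J(c_k)$ in a cubic grid. The grid has mesh $\tau r_k/(4\sqrt{Ld})$ and a fresh uniform shift. The points $c_k$ and $z_{k+1}$ are given by (3).
4. Return $x_N$.

In each round, a device downloads at most two models, computes at most two gradients, and uploads at most one vector.

### 4.4 Convergence Analysis

**Assumption 1** (Losses). Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

**Assumption 2** (Arrivals). Each $t_{i,r}$ has distribution $\nu_i$. The $n$ sequences $(t_{i,r})_{r\ge1}$ are independent of one another and of the protocol's randomness.

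Assumption 2 allows any dependence across rounds. In particular, a device may keep its first slot forever.

**Theorem 1.** *Under Assumptions 1 and 2, FedMSD returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon D$, with probability at least $1-\delta$, within*

$$e^{O(\sqrt{\zeta\ln\zeta})}\Big(1+\frac{\sqrt\kappa}{S}\Big)\ln\frac2\varepsilon$$

*rounds. The implied constant is absolute. If all the $t_{i,r}$ are independent, the rounding can be omitted and $d$ replaced by $1$ in $\zeta$.*

The proof is in Appendix A.1.

## 5 The Limit of Timely Update Dissemination

**Theorem 2.** *Fix any profile and any arrival process satisfying Assumption 2. Let $m=\lceil\ln\kappa\rceil+8$, and suppose that*

$$1\le R\le\frac{\sqrt\kappa}{160\,mS},\qquad d\ge C_0\,\kappa^3\ln(n\kappa P),$$

*where $C_0$ is an absolute constant. For every randomized $R$-round protocol, there are $L$-smooth, $\mu$-strongly convex $f_1,\dots,f_n$ with $\|x^*\|\le D$ such that $\|\hat x-x^*\|\ge D/4$ with probability at least $9/10$. This holds even if the protocol is told all arrival times in advance.*

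The proof is in Appendix A.2. It gives each part of a chain to devices that are nearly absent when the protocol would reach that part. These groups have different sizes, so the coordinates must be rescaled to make their costs add as in (1).

Let $R^*$ be the least number of rounds that achieves $\varepsilon=1/5$ with probability $2/3$ on all losses satisfying Assumption 1. Since at least one round is needed, the two theorems give the following.

**Corollary 1.** *Under Assumption 2, for $P\ge2$ and $d\ge C_0\kappa^3\ln(2n\kappa P)$,*

$$\frac{1}{O(\ln 2\kappa)}\Big(1+\frac{\sqrt\kappa}{S}\Big)\ \le\ R^*\ \le\ (d\kappa)^{o(1)}\Big(1+\frac{\sqrt\kappa}{S}\Big),$$

*uniformly in $n$, $K$ and $\nu$. For independent rounds, the factor on the right is $\kappa^{o(1)}$.*

## 6 Evaluation on Arrival Profiles

**Proposition 1.**

1. *(Impact of predictability.) Suppose each $\nu_i$ is supported in an interval, and no slot lies in more than $n/4$ of these intervals. Then $S<4$.*
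2. *(Impact of random arrivals.) If $\nu_i(\{t\})\ge p/K$ for all $i$ and $t$, then $S\ge\frac12\min\{K,\sqrt{pn}\}$. If a profile from part 1 is mixed with weight $p$ of the uniform distribution, then $S=\Theta(\min\{K,1+\sqrt{pn}\})$.*
3. *(Impact of information.) Let $I=\sum_i\mathrm{KL}(\nu_i\,\|\,\mathrm{uniform})$. Then $S\ge\frac12\min\{K,\sqrt{n/(2+12I)}\}$. For even $K$ and each integer $1\le b\le n/2$, some profile with $I=2b\ln2$ attains this bound up to a constant.*
4. *(Impact of blind spots.) Split the devices into $g\ge2$ equal groups and the round into $g$ equal blocks. Let group $j$ be uniform outside block $j$. Then $S=\Theta(\min\{K,\sqrt n,g^{3/2}\})$.*

The proof is in Appendix A.3. By part 1, small fluctuations around well-spread, predictable times give essentially no worst-case gain. By part 2, rare large fluctuations give a polynomial gain. In part 4, some group is missing from every slot. The information bound guarantees only order $\sqrt g$ there, whereas the true gain is of order $g^{3/2}$ when $n$ and $K$ are large.

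## 7 Conclusion

The gain from timely update dissemination in synchronous FL is the shortest-path length (1), up to a subpolynomial factor. It depends on the arrival process only through the distributions $\nu_i$. The result assumes exact local gradients, independent devices and a known profile. The constants of FedMSD are large, and we make no claim about its practical speed. It remains open whether the overhead can be made polylogarithmic, and whether an unknown profile can be handled.

## References

[1] J. Jia, J. Liu, C. Huo, Y. Shen, Y. Zhou, H. Dai, D. Dou. Efficient federated learning with timely update dissemination. arXiv:2507.06031.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[3] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.

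[4] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583.

[5] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.

[6] H. Eichner, T. Koren, B. McMahan, N. Srebro, K. Talwar. Semi-cyclic stochastic gradient descent. ICML, 2019.

[7] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.

[8] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

[9] G. Malinovsky, A. Sailanbayev, P. Richtárik. Random reshuffling with variance reduction: new analysis and better rates. arXiv:2104.09342.

[10] X. Huang, K. Yuan, X. Mao, W. Yin. Improved analysis and rates for variance reduction under without-replacement sampling orders. arXiv:2104.12112.

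[11] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, A. Beznosikov. Variance reduction methods do not need to compute full gradients: improved efficiency through shuffling. arXiv:2502.14648.

[12] Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[13] O. Shamir. Without-replacement sampling for stochastic gradient methods. arXiv:1603.00570.

[14] O. Güler. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.

[15] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

[16] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[17] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[18] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics J., 2018.

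[19] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci., 1999.

[20] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526.

[21] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

## A Appendix

### A.1 Convergence Analysis

We first record some consequences of (2).

- Since $s^2\le n$, we have $\Omega^2<a_0\le2n\Omega^2/s^2$.
- Since $s^2\le\kappa$, we have $\lambda_0\ge\mu/\eta$. Together with $q^J\ge\kappa$, this gives $Q\le J$.
- For $\ell<Q$, we have $a_\ell\le\eta n\lambda_\ell/L\le3\eta n/\sqrt\theta\le n$.
- For all $\ell$, we have $L/n\le L/(np_\ell)=\eta\lambda_\ell$.

**Lemma 1.** *The windows of a pass fit into one round. Within one call of $\mathrm{Prox}_J$, the $X_i$ are independent and $\Pr(X_i\ne\bot)\le1/2$.*

*Proof.* Give a request of level $\ell$ the cost $\sqrt{n/a_\ell}$. The total cost is

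$$\sum_{\ell<Q}T^{\ell+1}\sqrt{n/a_\ell}\le\Omega\sqrt{n/a_0}<s\le S .$$

Suppose that the greedy rule builds windows ending at $t_1<\dots<t_{j-1}$ and then fails. Consider a completed window $(t_{i-1},t_i]$ of level $\ell$. By minimality, or because $a(\emptyset)=n\ge a_\ell$, we have $a((t_{i-1},t_i))\ge a_\ell$. If $t_{j-1}<K$, add $t_j=K$. The failure and the monotonicity of $a$ give the same inequality for this last interval. The resulting sum in (1) is less than $S$, a contradiction.

Each $X_i$ depends only on the arrivals and coins of Device $i$, so the $X_i$ are independent. Finally, $\Pr(X_i\neq\bot)\le\sum_{\ell<Q} T^{\ell+1}/a_\ell\le\Omega/a_0\le1/2$. ∎

For nonnegative weights $w$ and $\lambda=\lambda_\ell$, write

$$\Delta_i(x,u)=f_i(x)-f_i(u)-\langle\nabla f_i(u),x-u\rangle,\qquad \Delta_w=\frac1n\sum_iw_i\Delta_i,$$

$$\Phi_w(x)=\frac1n\sum_iw_if_i(x)+\frac\lambda2\|x\|^2,\qquad B_w(x,u)=\Delta_w(x,u)+\frac\lambda2\|x-u\|^2 .$$

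Thus $B_w$ is the Bregman divergence of $\Phi_w$. We use three standard inequalities:

$$\|\nabla f_i(x)-\nabla f_i(u)\|^2\le2L\Delta_i(x,u),\qquad B_w(u',u)\le\frac{\|\nabla\Phi_w(u')-\nabla\Phi_w(u)\|^2}{2\lambda},\tag{4}$$

$$B_w(x,u)\le2B_w(x,u')+\frac{\|\nabla\Phi_w(u')-\nabla\Phi_w(u)\|^2}{\lambda}.\tag{5}$$

Inequality (5) follows from (4), Young's inequality and the identity

$$B_w(x,u)=B_w(x,u')+B_w(u',u)+\langle\nabla\Phi_w(u')-\nabla\Phi_w(u),x-u'\rangle .$$

For a fixed set $\mathcal U$ of tickets, let $\mathcal F_{\mathcal U}$ be generated by the events $\{X_i=\sigma\}$ with $\sigma\in\mathcal U$ and $1\le i\le n$. Given $\mathcal F_{\mathcal U}$, the $X_i$ remain independent, and

$$\Pr(X_i=\sigma\mid\mathcal F_{\mathcal U})=w_i^{\mathcal U}\Pr(X_i=\sigma)\qquad\text{for }\sigma\notin\mathcal U,\text{ including }\sigma=\bot.\tag{6}$$

By Lemma 1, every weight lies in $\{0\}\cup[1,2]$.

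**Lemma 2.** *Condition on $\mathcal F_{\mathcal U}$, and let $w=w^{\mathcal U}$. Let $x,u$ be $\mathcal F_{\mathcal U}$-measurable, and put $\delta_i=\nabla f_i(x)-\nabla f_i(u)$.*

*(a) If the $\xi_i$ are independent and centered with $\mathbb E\xi_i^2\le Cw_i$, then $\mathbb E\|\frac1n\sum\xi_i\delta_i\|^2\le\frac{2LC}n\Delta_w(x,u)$.*

*(b) If $\mathcal U'\supseteq\mathcal U$ and $w'=w^{\mathcal U'}$, then $\mathbb Ew'=w$ and $\mathbb E\|\frac1n\sum(w_i'-w_i)\delta_i\|^2\le\frac{2L}n\Delta_w(x,u)$.*

*(c) If $\sigma\notin\mathcal U$ has level $\ell$ and $\chi_i=\mathbf 1[X_i=\sigma]/p_\ell$, then $\mathbb E\|\frac1n\sum(\chi_i-w_i)\delta_i\|^2\le4\eta\lambda_\ell\Delta_w(x,u)$.*

*Proof.* Part (a) follows from independence and (4).

For (b), the mean follows from (6). The variance of $w_i'$ is at most $2w_i-w_i^2\le w_i$, so (a) applies.

For (c), a covered device has $\mathbb E\chi_i=w_i$ and $\mathbb E\chi_i^2=w_i/p_\ell$. By (a), the covered devices contribute at most $2\eta\lambda_\ell$ times their share of $\Delta_w$. The fewer than $a_\ell$ uncovered devices contribute a fixed vector, so there is no cross term. The squared norm of that vector is at most $a_\ell n^{-2}\sum w_i^2\|\delta_i\|^2$, with the sum over uncovered devices. This is at most $4La_\ell/n\le4\eta\lambda_\ell$ times their share of $\Delta_w$. ∎

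The next lemma is the standard estimate for an exact accelerated proximal step.

**Lemma 3.** *Let $G$ be differentiable and $\lambda$-strongly convex, with minimum value $0$ at $u$. Let $H=\lambda/\tau^2$ and $c=(x+\tau z)/(1+\tau)$. Let $\tilde x$ minimize $G+\frac H2\|\cdot-c\|^2$, and let $\tilde z$ be given by (3) with $\tilde x$ as the new point. Then*

$$(1+\tau)\Big[G(\tilde x)+\frac\lambda2\|\tilde z-u\|^2\Big]\le G(x)+\frac\lambda2\|z-u\|^2 .$$

*Moreover, in (3), $z_{k+1}$ is a $(1/\tau)$-Lipschitz function of $x_{k+1}$.*

*Proof.* Translate so that $u=0$, and let $g=\nabla G(\tilde x)=H(c-\tilde x)$. We have $G(\tilde x)-G(x)\le\langle g,\tilde x-x\rangle$ and $G(\tilde x)\le\langle g,\tilde x\rangle-\frac\lambda2\|\tilde x\|^2$. Since $x=(1+\tau)c-\tau z$,

$$(1+\tau)G(\tilde x)-G(x)\le-\frac{1+\tau}H\|g\|^2+\tau\langle g,z\rangle-\frac{\tau\lambda}2\|\tilde x\|^2 .$$

The point $\tilde z$ minimizes the quadratic $\rho(y)=\frac\lambda2\|y-z\|^2+\tau\langle g,y\rangle+\frac{\tau\lambda}2\|y-\tilde x\|^2$. Dropping the last term gives $\rho(\tilde z)\ge\tau\langle g,z\rangle-\|g\|^2/(2H)$. Hence

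$$\frac{(1+\tau)\lambda}2\|\tilde z\|^2=\rho(0)-\rho(\tilde z)\le\frac\lambda2\|z\|^2+\frac{\tau\lambda}2\|\tilde x\|^2-\tau\langle g,z\rangle+\frac{\|g\|^2}{2H}.$$

Adding the two displays proves the inequality. The Lipschitz constant is $(\tau+1/\tau)/(1+\tau)\le1/\tau$. ∎

A pass may overfit the devices that it uses. We therefore measure its error only on the unused devices, through the weights.

**Lemma 4** (One pass). *Consider a call $\hat x=\mathrm{Solve}_\ell(y,v)$. Let $\mathcal U$ be a fixed set of tickets, disjoint from those of the call, such that $y,v$ are $\mathcal F_{\mathcal U}$-measurable. Let $\mathcal U'$ be $\mathcal U$ together with the tickets of the call, and put $w=w^{\mathcal U}$ and $w'=w^{\mathcal U'}$. Let $u$ minimize $F(x)=\langle v,x-y\rangle+B_w(x,y)$. Conditionally on $\mathcal F_{\mathcal U}$:*

*(a) $\mathbb EB_{w'}(\hat x,u)\le\theta B_w(y,u)$.*

*(b) $\mathbb EB_{w'}(\hat x,\tilde u)\le4\theta B_w(y,\tilde u)+3\|\nabla F(\tilde u)\|^2/\lambda_\ell$ for every $\mathcal F_{\mathcal U}$-measurable $\tilde u$.*

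*Proof.* Write $\lambda=\lambda_\ell$. All expectations are conditional on $\mathcal F_{\mathcal U}$.

*Part (a) implies part (b).* Let $e=\nabla F(\tilde u)=\nabla\Phi_w(\tilde u)-\nabla\Phi_w(u)$, and define $e'$ in the same way with $w'$. Lemma 2(b) and (4) give $\mathbb E\|e'\|^2\le(1+\frac L{n\lambda})\|e\|^2\le2\|e\|^2$. Applying (5) twice,

$$\mathbb EB_{w'}(\hat x,\tilde u)\le2\theta B_w(y,u)+\frac{2\|e\|^2}\lambda\le4\theta B_w(y,\tilde u)+\frac{(2\theta+2)\|e\|^2}\lambda .$$

We now prove (a) by downward induction on $\ell$.

*The case $\ell=Q$.* The function $\frac1n\sum w_if_i$ is $2L$-smooth, so $\|\nabla F(\hat x)\|\le2L\|v\|/\lambda$. By (4), $B_w(\hat x,u)\le2L^2\|v\|^2/\lambda^3$. Since $F$ is $2\lambda$-smooth, $B_w(y,u)=F(y)-F(u)\ge\|v\|^2/(4\lambda)$. The claim follows from $8L^2/\lambda^2\le\theta$.

*The case $\ell<Q$.* Let $w^k$ be the weights of $\mathcal U$ together with all tickets that the call uses before iteration $k$. Let $w^+$ also include the ticket $\sigma$ requested in iteration $k$. Put

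$$G_k=B_{w^k}(\cdot,u),\qquad G^+=B_{w^+}(\cdot,u),\qquad b=B_w(y,u),$$

$$\psi_k=\mathbb E\Big[G_k(x_k)+\frac\lambda2\|z_k-u\|^2\Big],\qquad \Psi^+=G^+(x_k)+\frac\lambda2\|z_k-u\|^2 .$$

Lemma 2(b) gives $\mathbb E\Psi^+=\psi_k$ and $\mathbb EG_k(y)=b$.

First, we bound the gradient error $e=g_k-\nabla G^+(x_k)$. Let $\delta_i(x)=\nabla f_i(x)-\nabla f_i(u)$ and $\chi_i=\mathbf 1[X_i=\sigma]/p_\ell$. Since $v=\nabla\Phi_w(y)-\nabla\Phi_w(u)$,

$$e=\frac1n\sum_i\Big[(\chi_i-w_i^k)\delta_i(x_k)-(w_i^+-w_i^k)\delta_i(x_k)-(\chi_i-w_i^k)\delta_i(y)-(w_i^k-w_i)\delta_i(y)\Big].$$

Apply Lemma 2(c) to the first and third sums, and Lemma 2(b) to the other two. This gives

$$\mathbb E\|e\|^2\le24\eta\lambda(\psi_k+b).$$

Next, we bound the error of the recursive call. Let $\Gamma=G^++\frac H2\|\cdot-c_k\|^2$. Let $\tilde x$ be its minimizer, and let $\tilde z$ be the corresponding point of Lemma 3. Since $\frac H2\|x_k-c_k\|^2\le\frac\lambda2\|x_k-z_k\|^2\le2\Psi^+$, we have

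$$0\le\Gamma(\tilde x)\le\Gamma(x_k)\le3\Psi^+ .$$

Let $B'$ denote the divergence at level $\ell+1$, where $\lambda_{\ell+1}=\lambda+H$. The objective of the recursive call has gradient $\nabla\Gamma+e$, which equals $e$ at $\tilde x$. Also $B'_{w^+}(x_k,\tilde x)=\Gamma(x_k)-\Gamma(\tilde x)\le3\Psi^+$. Part (b) at level $\ell+1$, with $\tilde u=\tilde x$, therefore gives

$$E:=\mathbb EB'_{w^{k+1}}(x_{k+1},\tilde x)\le12\theta\psi_k+72\eta(\psi_k+b)\le13\theta\psi_k+72\eta b.\tag{7}$$

In particular, $\frac H2\mathbb E\|x_{k+1}-\tilde x\|^2\le E$. By Lemma 3, $\frac\lambda2\mathbb E\|z_{k+1}-\tilde z\|^2\le E$ as well.

Then, we compare the actual step with the exact one. We have $\|\nabla G^+(\tilde x)\|^2=H^2\|\tilde x-c_k\|^2\le6H\Psi^+$, and $G^+(\tilde x)\le\Psi^+$ by Lemma 3. Hence Lemma 2(b) yields

$$\mathbb EG_{k+1}(\tilde x)=\mathbb EG^+(\tilde x),\qquad \mathbb E\|\nabla G_{k+1}(\tilde x)\|^2\le8H\psi_k .$$

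Expand

$$G_{k+1}(x_{k+1})=G_{k+1}(\tilde x)+\langle\nabla G_{k+1}(\tilde x),x_{k+1}-\tilde x\rangle+B_{w^{k+1}}(x_{k+1},\tilde x),$$

and expand $\|z_{k+1}-u\|^2$ around $\tilde z$. The Cauchy–Schwarz inequality gives

$$\mathbb EG_{k+1}(x_{k+1})\le\mathbb EG^+(\tilde x)+4\sqrt{\psi_kE}+E,$$

$$\tfrac\lambda2\mathbb E\|z_{k+1}-u\|^2\le\tfrac\lambda2\mathbb E\|\tilde z-u\|^2+2\sqrt{\psi_kE}+E .$$

Finally, add these bounds. By Lemma 3, the inequality $6\sqrt{\psi_kE}\le\frac\tau8\psi_k+72qE$, and (7),

$$\psi_{k+1}\le\Big(1-\frac{3\tau}8\Big)\psi_k+74qE\le\Big(1-\frac\tau4\Big)\psi_k+5328\,q\eta b .$$

The last step uses $74\cdot13\,q\theta\le\tau/8$. Since $\psi_0\le2b$,

$$\psi_T\le2e^{-T/(4q)}b+21312\,q^2\eta b\le\theta b .$$

This proves (a). ∎

**Lemma 5** (Combining passes). *Fix $c$, and let $u$ minimize $f+\frac{\lambda_0}2\|\cdot-c\|^2$. Then*

$$\mathbb E\|\mathrm{Prox}_J(c)-u\|^2\le q^{-2J}(1+L/\lambda_0)\|c-u\|^2 .$$

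*Proof.* Work at level $0$, and let $V_j=q^{-2j}\frac{L+\lambda_0}2\|c-u\|^2$. We show by induction that a call of $\mathrm{Prox}_j$ with ticket set $\mathcal U$ has an $\mathcal F_{\mathcal U}$-measurable output $x$ satisfying $\mathbb EB_{w^{\mathcal U}}(x,u)\le V_j$. For $j=0$, this follows from smoothness.

For $j\ge1$, let $w=w^{\mathcal A\cup\mathcal B}$ and $\beta_i=1-w_i-\alpha_i$. Checking the three cases for $X_i$ shows that

$$\beta_i=\mathbf 1[X_i\in\mathcal B]-\Pr(X_i\in\mathcal B)\,w_i .$$

Let $F$ be the objective of the final pass, and let $\delta_i(x)=\nabla f_i(x)-\nabla f_i(u)$. Since $\nabla f(u)+\lambda_0(u-c)=0$,

$$\nabla F(u)=v+\nabla\Phi_w(u)-\nabla\Phi_w(x')=\frac1n\sum_i\alpha_i\delta_i(x'')+\frac1n\sum_i\beta_i\delta_i(x').$$

Given $\mathcal F_{\mathcal B}$, the point $x''$ is fixed. The $\alpha_i$ are then independent, and they are centered by (6). Moreover, $|\alpha_i|\le\mathbf 1[X_i\notin\mathcal B]$, so $\alpha_i^2\le w_i^{\mathcal B}$. By Lemma 2(a), the first sum has second moment at most $2LV_{j-1}/n$. Conditioning on $\mathcal F_{\mathcal A}$ gives the same bound for the second sum. Thus $\mathbb E\|\nabla F(u)\|^2\le8\eta\lambda_0V_{j-1}$.

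Lemma 2(b) gives $\mathbb EB_w(x',u)=\mathbb EB_{w^{\mathcal A}}(x',u)\le V_{j-1}$. By Lemma 4(b) with $\mathcal U=\mathcal A\cup\mathcal B$, the new error is at most $(4\theta+24\eta)V_{j-1}\le V_j$. This completes the induction. The lemma follows because $B_w(x,u)\ge\frac{\lambda_0}2\|x-u\|^2$ for all weights. ∎

*Proof of Theorem 1.* We first count the rounds. A call of $\mathrm{Prox}_J$ takes fewer than $2^{J+1}$ rounds. If $\lambda_0>L$, Nesterov's method reaches the required accuracy in $O(\sqrt\kappa\ln(2\kappa/\varepsilon))$ rounds [21]. In both cases the total is

$$O\big(2^J\sqrt{\lambda_0/\mu}\,\ln(2\kappa/\varepsilon)\big),\qquad\text{where}\qquad \frac{\lambda_0}\mu\le\frac{2^{J+1}\Omega^2}{\eta}\cdot\frac\kappa{s^2}.$$

We have $J=O(\sqrt{\zeta/\ln\zeta})$ and $T/q=O(\zeta)$. Hence $2^J$, $\Omega$, $1/\eta$ and $\ln 2\kappa$ are all at most $e^{O(\sqrt{\zeta\ln\zeta})}$. Since $\sqrt\kappa/s\le1+\sqrt\kappa/S$, the stated count follows.

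It remains to prove accuracy when $\lambda_0\le L$. Consider the *ideal run*, which uses the same grid shifts but replaces $\mathrm{Prox}_J(c_k)$ by the exact proximal point $u_k$. For this run, let

$$\Psi_k=f(x_k)-f(x^*)+\frac\mu2\|z_k-x^*\|^2 .$$

The function $\sqrt{f-f(x^*)}$ is $\sqrt{L/2}$-Lipschitz, and $\mu/\tau^2=\lambda_0\le L$. Lemma 3 therefore gives

$$\sqrt{\Psi_{k+1}}\le(1-\tau/4)\sqrt{\Psi_k}+\sqrt L\,\|x_{k+1}-u_k\| .\tag{8}$$

Rounding moves $u_k$ by at most $\tau r_k/(8\sqrt L)$, and $\sqrt{\Psi_0}\le r_0$. By induction, $\sqrt{\Psi_k}\le r_k$ for all $k$. Thus $\|x_N-x^*\|\le\sqrt{2/\mu}\,r_N\le\varepsilon D$.

The ideal center $c_k$ depends only on earlier grid shifts, so it is independent of all tickets. Let $\hat u_k$ be the output of $\mathrm{Prox}_J$ at this center, with the tickets of the $k$-th call. The identity minus the proximal map is nonexpansive and vanishes at $x^*$. Hence $\|c_k-u_k\|\le\|c_k-x^*\|\le\sqrt{2/\mu}\,r_k$, and Lemma 5 gives

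$$\mathbb E\|\hat u_k-u_k\|\le2q^{-J}r_k\sqrt{L/(\lambda_0\mu)} .\tag{9}$$

A fresh shifted grid rounds two points differently with probability at most their $\ell_1$ distance divided by the mesh. By (9), this probability is at most $8d\kappa q^{-J}$ for $\hat u_k$ and $u_k$. Now $N\le17\kappa\ln(2/\varepsilon)$ and $q^J\ge e^\zeta$. A union bound shows that all $N$ pairs round equally with probability at least $1-\delta$. This step needs no independence between different calls. On that event, the actual run equals the ideal run, by induction on $k$.

If all the $t_{i,r}$ are independent, the tickets of each call are independent of the past. Omit the rounding. Whenever $\sqrt{\Psi_k}\le r_k$, the bound (9) holds conditionally for the actual run. By Markov's inequality, $\|x_{k+1}-u_k\|$ then exceeds $\tau r_k/(8\sqrt L)$ with probability at most $16\kappa q^{-J}$. Inequality (8) and a union bound complete the proof, with $d$ replaced by $1$ in $\zeta$. ∎

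### A.2 Lower Bound

*Proof of Theorem 2.* By rescaling, it suffices to treat one convenient value of $D$.

*Owners.* Take $t_0<\dots<t_h$ attaining (1), and put $\bar a_j=a((t_{j-1},t_j))$. For each $j$, choose two disjoint groups, each of $\max\{1,\lfloor\bar a_j/2\rfloor\}\ge\bar a_j/3$ devices. If $\bar a_j\ge2$, choose them among the devices with $\nu_i((t_{j-1},t_j))\le1/\bar a_j$. If $\bar a_j=1$, choose any two devices. In both cases, the expected number of their members that arrive in $(t_{j-1},t_j)$ is at most $2$.

Form a chain of stages $(r,j)$ in lexicographic order, with $1\le r\le2R$ and $1\le j\le h$. Stage $(r,j)$ has $m$ consecutive links, owned alternately by the two groups for $j$. Each of these links $e$ has cost $c_e=\sqrt{n/\bar a_j}\ge1$, and at least a fraction $1/(3c_e^2)$ of the devices own it. There are $M=2Rhm$ links, and

$$M\le C:=\sum_ec_e=2RmS\le\sqrt\kappa/80 .$$

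*Losses.* Put $s_e^2=c_e+c_{e+1}$, with $c_{M+1}=0$, and let $D^2=\sum_es_e^2\in[C,2C]$. Let $v_1,\dots,v_M$ be a uniformly random orthonormal frame in $\mathbb R^d$. With $\gamma=\kappa^{-3/2}$, define

$$y_0=1,\qquad y_e(x)=\frac{\langle v_e,x\rangle}{s_e},\qquad l_e=\sqrt{c_e}\,(y_e-y_{e-1}),\qquad \rho(x)=\sqrt{D^2+\|x\|^2},$$

$$\xi_e=(|l_e|-\gamma\rho)_+,\qquad f_i(x)=\mu\|x\|^2+\frac L{40}\sum_{e\text{ owned by }i}\xi_e(x)^2 .$$

The coefficients of $v_e$ and $v_{e-1}$ in $\nabla l_e$ have absolute value at most $1$. Hence $\sum_e\nabla l_e\nabla l_e^\top\preceq4I$ and $|l_e|\le\sqrt2\rho$. Also $\|\nabla\rho\|\le1$ and $0\preceq\nabla^2\rho\preceq I/\rho$. The function $\xi_e^2/2$ has a locally Lipschitz gradient, and almost everywhere

$$-\sqrt2\gamma I\preceq\nabla^2(\xi_e^2/2)\preceq2\nabla l_e\nabla l_e^\top+2\gamma^2I .$$

Since $\gamma M\le1/\kappa$ and $\kappa\ge6400$, each $f_i$ is $\mu$-strongly convex and $L$-smooth.

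*The minimizer.* All the $\xi_e$ vanish at $\sum_es_ev_e$, so $f(x^*)\le\mu D^2$. It follows that $\|x^*\|\le D$ and $\sum_e\xi_e(x^*)^2/c_e^2\le240C/\kappa$. By the Cauchy–Schwarz inequality, at $x^*$ we have

$$\sum_e|y_e-y_{e-1}|\le\sum_e\frac{\xi_e}{c_e}\sqrt{c_e}+\sqrt2\gamma MD\le\frac{\sqrt{240}\,C}{\sqrt\kappa}+\frac{2C}\kappa\le\frac14 .$$

Thus $y_e(x^*)\ge3/4$ for every $e$.

*The frontier.* We define a frontier $\phi$ from the arrival times alone, starting at $\phi=0$. For a device served in the current slot, let $\phi_i\ge\phi$ be the largest index such that Device $i$ owns all of the links $\phi+1,\dots,\phi_i$. After the slot, replace $\phi$ by the largest such $\phi_i$. If no device is served, $\phi$ is unchanged.

No device owns two adjacent links of one stage. The frontier therefore crosses at most one link of a given stage per slot, and only if an owner is served.

Let $Y_{r,j}$ count the members of the two groups for $j$ that arrive in $(t_{j-1},t_j)$ in round $r$. It is a sum of independent indicators with mean at most $2$. Hence

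$$\Pr(Y_{r,j}\ge m-1)\le\exp(1-m)\,\mathbb E\exp(Y_{r,j})\le\exp(5-m)\le\frac1{20\kappa} .$$

Since $Rh\le\kappa$, with probability at least $19/20$ we have $Y_{r,j}\le m-2$ for all $r\le R$ and all $j$. On this event, at most $m-1$ links of stage $(r,j)$ are crossed during the slots $(t_{j-1},t_j]$ of round $r$. By induction, the frontier has not reached the end of that stage after these slots. After $R$ rounds, $\phi<M/2$.

*Arbitrary protocols.* Run the protocol with truncated oracles, which omit from $f_i$ all links beyond the current $\phi_i$. Fix the arrival times and the protocol's randomness. In this run, each query $x$ of Device $i$ is a function of $v_1,\dots,v_{\phi_i}$.

Given these vectors, each $v_e$ with $e>\phi_i$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. Therefore

$$\Pr\big(|\langle v_e,x\rangle|\ge\gamma\rho(x)/2\big)\le2\exp\big(-(d-M)\gamma^2/8\big).$$

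The same bound holds for the output $\hat x$ and each $e$ beyond the final frontier. There are at most $(nRP+1)M$ such events. For large enough $C_0$, none occurs with probability at least $19/20$.

Device $i$ does not own link $\phi_i+1$, so its omitted links involve only vectors $v_e$ with $e>\phi_i$. If none of the events occurs, every omitted link satisfies $|l_e|<\gamma\rho$ near the query and vanishes there. The true run then coincides with the truncated run.

*The error.* With probability at least $9/10$, we thus have $|\langle v_e,\hat x\rangle|<\gamma\rho(\hat x)/2$ for all $e>M/2$. If $\|\hat x\|>2D$, the error exceeds $D$. Otherwise $|y_e(\hat x)|\le3\gamma D/2\le1/4$ for these $e$, and

$$\|\hat x-x^*\|^2\ge\frac14\sum_{e>M/2}s_e^2\ge\frac C8\ge\frac{D^2}{16}.$$

Averaging over the frame gives a fixed instance with the stated failure probability. ∎

### A.3 Arrival Profiles

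*Proof of Proposition 1.* For a nonempty interval $W$, write $x=|W|/K$ and $a=a(W)$. We use the following criterion:

$$\text{if }\sqrt{n/a}\ge\omega x\text{ for all such }W,\text{ then }S\ge\tfrac12\min\{K,\omega\}.\tag{10}$$

Indeed, every term of (1) is at least $1$, which settles the case $h\ge K/2$. If $h<K/2$, the open intervals contain $K-h>K/2$ slots in total.

*Part 1.* Cut at a median $t$ of the left endpoints. At least $n/2$ devices cannot arrive before $t$. At least $n/2-n/4$ of the intervals end before $t$. Hence $S\le\sqrt2+2$.

*Part 2.* Some device has $px\le\nu_i(W)\le1/a$, so (10) applies with $\omega=\sqrt{pn}$. For the mixture, use the cut from part 1. On each side, at least $n/4$ devices have arrival probability at most $p$. Hence $a\ge\min\{n/4,1/(2p)\}$ on both sides, and $S\le2\max\{2,\sqrt{2pn}\}$. Also $1\le S\le K$.

*Part 3.* If $ax>2$, then $a$ devices have $\nu_i(W)\le x/2$. We use the inequality $\mathrm{KL}(\nu\|\nu')\ge\sum_t(\sqrt{\nu(t)}-\sqrt{\nu'(t)})^2$. Each of these devices therefore contributes at least $(\sqrt x-\sqrt{x/2})^2\ge x/12$ to $I$. Thus $ax\le2+12I$ in all cases, and (10) applies.

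For tightness, make $b$ devices uniform on each half of the round and all others uniform on the whole round. Then $I=2b\ln2$, and cutting at $K/2$ gives $S\le2\sqrt{n/b}$. Also $S\le K$.

*Part 4.* Cutting at the ends of the blocks gives $S\le g\sqrt g$, and $S\le\min\{K,\sqrt n\}$ always holds. Conversely, a device has $\nu_i(W)\ge x/2$ unless its blind block contains more than half of $W$. At most one block does so, and only if $x<2/g$. Hence either $a\le2/x$, or else $a\le n/g$ and $x<2/g$. Apply (10) with $\omega=\min\{\sqrt{n/2},\,g^{3/2}/2\}$. ∎
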